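\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,total={6.7in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\noise}{\bm{\epsilon}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Exact Limits of Noisy Importance Sampling\\ for Amplitude Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target density may be the amplitude of a signal that can only be measured in noise. Importance sampling (IS) with the measured amplitudes has variance $O(1/N)$, but it converges to the wrong integral. This work finds the exact cost of obtaining the right one, for Gaussian noise with any number of channels and any known nondegenerate covariance. Over all adaptive schemes with $N$ evaluations, the minimax mean squared error for the normalizing constant is asymptotic to $\frac12(\int\sqrt\kappa)^2\log N/N$, where $2\kappa(\x)$ is the mean absolute deviation of the noise energy at $\x$. Over non-adaptive schemes it is asymptotic to $2(\int\sqrt\lambda)^2\log N\log\log N/N$, where $\lambda(\x)$ is the largest eigenvalue of the noise covariance. Both limits are attained by IS. The optimal proposals are proportional to $\sqrt\kappa$ and $\sqrt\lambda$, and neither is determined by the noise power.
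\end{abstract}

\section{Introduction}

Monte Carlo methods often have to work with a random substitute for the target density $p(\x)$. Llorente, Martino, Read and Delgado-G\'omez \cite{source} studied IS when this substitute has mean $m(\x)$ and variance $s(\x)^2$ (see also \cite[Sect.~6]{survey}). They showed that the variance still decays like $1/N$, and that the best proposal is proportional to $\sqrt{m^2+s^2}$. Their estimators converge to integrals of $m$. In two of their models, $m$ is not proportional to $p$: the folded Gaussian evaluation $|p+\epsilon|$, and the evaluation $G(p)+\epsilon$ through a known invertible link. This raises the question of how far their conclusions extend to integrals of $p$ itself.

In this work, the question is answered when $p(\x)=\norm{\m(\x)}$ is the amplitude of a signal $\m(\x)\in\R^k$ measured in Gaussian noise $\noise\sim\mathcal N(0,\Sigma(\x))$. The case $k=1$ underlies the folded model and also covers a link with a kink. The case $k=2$ is the envelope of a complex signal. Let $R_N^{\rm ad}$ and $R_N^{\rm na}$ be the minimax mean squared errors (MSE) for $\int\f p$ over adaptive and non-adaptive schemes with $N$ evaluations. Theorems \ref{thm:upper} and \ref{thm:lower} give
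\begin{align}
R_N^{\rm ad}&\sim\frac12\Big(\int\norm{\f}\sqrt{\kappa}\,d\x\Big)^2\,\frac{\log N}{N},
&\kappa(\x)&=\tfrac12\,\Exp\big|\norm{\noise}^2-\Exp\norm{\noise}^2\big|,\label{eq:main}\\
R_N^{\rm na}&\sim2\Big(\int\norm{\f}\sqrt{\lambda}\,d\x\Big)^2\,\frac{\log N\log\log N}{N},
&\lambda(\x)&=\lambda_{\max}(\Sigma(\x)).\label{eq:main2}
\end{align}
Thus no scheme keeps the speed $1/N$. The optimal adaptive scheme repeats evaluations at a point, and abandons the point when the energy of their average falls to the level expected from noise alone. The matching lower bound rests on an explicit solution of a free-boundary problem with an ellipsoidal boundary.

The integral $\int\f p$ is a nested expectation. Multilevel Monte Carlo estimates it with MSE $O(\log^2N/N)$, and reaches $O(1/N)$ for kinked functions when little mass lies near the kink \cite{giles,bujok,gh}. With one evaluation per point, averages of absolute values can only be estimated at a logarithmic speed \cite{cailow}. Adaptive repetition has been analyzed for mixtures of coins \cite{lv} and for infinite-armed bandits \cite{wang}. The closest works are three very recent preprints on optimal rates and adaptivity for nested expectations with convex, Lipschitz or kinked outer functions \cite{dew1,dew2,curv}. I know them only by their titles, so I claim no priority for the orders of magnitude in \eqref{eq:main}--\eqref{eq:main2}, or for the case $k=1$. The contribution here is the exact constants and the optimal proposals for every $k$ and every covariance.

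\section{Background}

\subsection{Noisy framework}

Let $\X=[0,1]^d$, and let $\m:\X\to\R^k$ be an unknown measurable function with $\norm{\m(\x)}\le1$. All vector norms are Euclidean. As in \cite{source}, no smoothness in $\x$ is assumed. An evaluation at $\x$ returns
\[
\widetilde\m(\x)=\m(\x)+\noise,\qquad \noise\sim\mathcal N(0,\Sigma(\x)),
\]
with fresh noise at each call. The matrix $\Sigma(\x)$ is known, positive definite and continuous in $\x$. The goal is to estimate
\[
\E=\int_\X\f(\x)p(\x)\,d\x,\qquad p(\x)=\norm{\m(\x)},
\]
where $\f:\X\to\R^{d_f}$ is known, continuous and not identically zero. The choice $\f=1$ gives the normalizing constant. The direction of $\m(\x)$ is unknown; otherwise a projection would give unbiased evaluations of $p$.

\medskip\noindent{\bf Noise power.} Write $s(\x)^2=\Exp\norm{\noise}^2=\operatorname{tr}\Sigma(\x)$. Since $\norm\noise^2-s^2$ has mean zero,
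\[
\kappa=\Exp(\norm\noise^2-s^2)_+=\Exp(s^2-\norm\noise^2)_+ .
\]
Put $S_\kappa=\int\norm\f\sqrt\kappa$ and $S_\lambda=\int\norm\f\sqrt\lambda$.

\medskip\noindent{\bf Schemes.} An \emph{adaptive} scheme makes at most $N$ evaluations. It chooses each point using the earlier results and its own random numbers, and it may repeat points. A \emph{non-adaptive} scheme chooses all its points, possibly at random and with repetitions, before seeing any result. In both cases the output $\widehat\E$ is arbitrary. The risks $R_N^{\rm ad}$ and $R_N^{\rm na}$ are the infima of $\sup_\m\Exp\norm{\widehat\E-\E}^2$ over the two classes.

\subsection{Multilevel estimators}\label{sec:ml}

Two standard constructions will be used \cite{giles,bujok,bg}. Let $Y_1,Y_2,\dots$ be i.i.d.\ observations with mean $\theta$ and running averages $\bar Y_t$. For a function $g$, put $\Delta_1=g(Y_1)$ and, for even $t$,
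\[
\Delta_t=g(\bar Y_t)-\tfrac12g(\bar Y')-\tfrac12g(\bar Y''),
\]
where $\bar Y'$ and $\bar Y''$ average the two halves of the $t$ observations. Then $\Exp\Delta_t=\Exp g(\bar Y_t)-\Exp g(\bar Y_{t/2})$. Write $e_t=|\Exp g(\bar Y_t)-g(\theta)|$. For $Y_i\sim\mathcal N(\theta,\Sigma(\x))$ and even $t$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\Exp\Delta_t^2&\le C\Lambda^2t^{-2},& e_t&\le C\Lambda t^{-1}&&\text{if the second derivatives of $g$ are bounded by $\Lambda$},\\
\Exp\Delta_t^2&\le C\Lambda^2t^{-1},& e_t&\le C\Lambda t^{-1/2}&&\text{if $g$ is $\Lambda$-Lipschitz}.
\end{aligned}
\end{equation}

\noindent{\bf Estimating an integral.} Let the observations at $\x$ have mean $\theta(\x)$. Let $t$ run over the powers of two not exceeding a number $N'$, the largest being $t_*$. Suppose that $\Exp\Delta_t^2\le v_t$ at every $\x$, and put $\Gamma=\sum_t\sqrt{tv_t}$. Average $\f\Delta_t$ over $\lceil N'\sqrt{v_t/t}/\Gamma\rceil$ independent uniform points, and sum over $t$. This non-adaptive estimator of $\int\f\,g(\theta(\x))\,d\x$ uses at most $3N'$ observations, and
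\begin{equation}\label{eq:mlmc}
{\rm MSE}\le\sup_\x\norm{\f}^2\,\big(\sup_\x e_{t_*}^2+\Gamma^2/N'\big).
\end{equation}

\noindent{\bf Estimating one value.} Let the observations be Gaussian, let $g$ and its first two derivatives be bounded by $\Lambda$, and let $t_*=n2^{i_*}$. Compute $g(\bar Y_n)$. Then select at most one $i\in\{1,\dots,i_*\}$, each with probability $2^{-3i/2}$, and add $2^{3i/2}\Delta_{n2^i}$, computed from fresh observations. The result $\widehat g$ uses at most $4n$ observations on average and never more than $2t_*$. By \eqref{eq:taylor},
\begin{equation}\label{eq:point}
|\Exp\widehat g-g(\theta)|\le C\Lambda/t_*,\qquad \Exp\widehat g^{\,2}\le g(\theta)^2+C\Lambda^2n^{-1/2}.
\end{equation}

\noindent{\bf The folded scenario.} Suppose that $k=1$, $\f=1$, $s$ is constant, and only $|\widetilde m|$ is recorded, as in \cite[Example~2]{source}. Then the minimax MSE has order $N^{-1/2}$. For the upper bound, apply \eqref{eq:mlmc} to $Y=\widetilde m^2-s^2$ and $g(y)=\sqrt{y_+}$, for which $v_t$ and $e_t^2$ are $O(t^{-1/2})$. For the lower bound, compare $m\equiv0$ with $m\equiv s\theta$. The likelihood ratio of one folded value has second moment $\cosh(\theta^2)\le e^{\theta^4/2}$. For $\theta=N^{-1/4}$, the two experiments are therefore within total variation distance $1/2$, while the integrals differ by $sN^{-1/4}$. So folding each evaluation loses a power of $N$. From now on, $\widetilde\m$ itself is recorded.

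\section{Noisy Importance Sampling with Screening}

Fix a large integer $B$, and put $\delta=1/\log B$ and $\gamma=\delta^3/B^2$. In this section, $C$ denotes constants that do not depend on $B$ or $N$, and $C_B$ denotes constants that may depend on $B$. The symbol $\varepsilon_B$ denotes numbers that do not depend on $N$ and tend to zero as $B\to\infty$. All bounds hold for $B$ large and then $N$ large, uniformly in $\x$ and $\m$.

\medskip\noindent{\bf Scales.} Let $\chi:\R^k\to[0,1]$ be a smooth, nonincreasing function of the norm, equal to $1$ for $\norm\theta\le1$ and to $0$ for $\norm\theta\ge2$. Put
\[
\varphi(\theta)=\chi(\theta/\delta)-\chi(B\theta/\delta),\qquad\psi(\theta)=\norm\theta\,\varphi(\theta).
\]
Both are smooth and supported in the annulus $\mathcal A=\{\delta/B\le\norm\theta\le2\delta\}$. Let $J$ be the largest integer with $B^J\le\sqrt N/\log^2N$. With $\theta_j=B^j\m(\x)$, telescoping gives $\sum_{j<J}\varphi(\theta_j)\le1$ and
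\begin{equation}\label{eq:split}
p(\x)=\sum_{j=0}^{J-1}B^{-j}\psi(\theta_j)+g_0(\m(\x)),\qquad
g_0(y)=\norm y\big(1-\chi(y/\delta)\big)+\norm y\,\chi(B^Jy/\delta).
\end{equation}
An \emph{observation of scale $j$} is $B^j$ times the average of $B^{2j}$ evaluations at $\x$. Its law is $\mathcal N(\theta_j,\Sigma(\x))$.

\medskip\noindent{\bf The screening test.} At most scales, $\psi(\theta_j)=0$. The test discards these cases cheaply, and the survivors are reweighted, as in \cite{lazy}. Let $Y_1,Y_2,\dots\sim\mathcal N(\theta,\Sigma)$ and $b_t=1-\frac1{2t}$, and define
\[
a(\theta)=\norm\theta^2e^{-\theta^\top\Sigma^{-1}\theta/4},\qquad
H_t(y)=b_t^{-k/2-2}\Big(\norm y^2-\frac{b_ts^2}{t}\Big)e^{-y^\top\Sigma^{-1}y/(4b_t)}.
\]
The density of $\mathcal N(\theta,\Sigma/t)$, multiplied by the last exponential, equals $b_t^{k/2}e^{-\theta^\top\Sigma^{-1}\theta/4}$ times the density of $\mathcal N(b_t\theta,b_t\Sigma/t)$. Hence $\Exp H_t(\bar Y_t)=a(\theta)$ for every $t$. Since $\bar Y_t$ is complete and sufficient,
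\begin{equation}\label{eq:backward}
\Exp[H_{t-1}(\bar Y_{t-1})\mid\bar Y_t]=H_t(\bar Y_t),\qquad t\ge2.
\end{equation}
Let $\zeta$ be a smooth convex function with $(u-2\gamma)_+\le\zeta(u)\le(u-\gamma)_+$, and let $A=\max\{1,\sup_{\x,y}H_1(y)\}$. Put
\[
\rho_t=\zeta(H_t)/A,\qquad\bar\rho_1=1,\qquad\bar\rho_t(y)=\Exp[\rho_{t-1}(\bar Y_{t-1})\mid\bar Y_t=y]\quad(t\ge2).
\]
These functions do not depend on $\theta$, and $\rho_t\le\bar\rho_t$ by \eqref{eq:backward} and Jensen's inequality. After the $t$-th observation, the point survives with probability $\rho_t(\bar Y_t)/\bar\rho_t(\bar Y_t)$, and otherwise the test stops. The point \emph{passes} if it survives $n=\lceil\sqrt{\log N}\,\rceil$ steps.

In particular, the test stops as soon as $t\norm{\bar Y_t}^2\le b_ts^2$. For $k=1$ and large $t$, this is the critical square-root boundary of classical first-passage theory \cite{shepp}. Let $P(\theta)$ be the probability of passing, and let $\tau\le n$ be the number of observations used.

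\begin{lemma}\label{lem:test}
There is an annulus $\mathcal D=\{1/C_B\le\norm\theta\le C_B\}$ containing $\mathcal A$ such that:
\begin{itemize}
\item[(i)] the first two derivatives of $P$ are bounded by $C_B$, and $AP(\theta)\ge(1-\varepsilon_B)\norm\theta^2$ on $\mathcal A$;
\item[(ii)] $P(\theta)\le C_B/\log N$ outside $\mathcal D$;
\item[(iii)] $A\,\Exp\tau\le\kappa\log(1/\gamma)\,\mathbf 1\{\norm\theta\le1\}+C$ outside $\mathcal D$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction, the probability of surviving $t$ steps given $\bar Y_t$ is $\rho_t(\bar Y_t)$. Indeed, $Y_t$ is independent of the past, so the probability of surviving $t-1$ steps given $\bar Y_t$ is $\bar\rho_t(\bar Y_t)$. Therefore
\[
AP(\theta)=\Exp\zeta(H_n(\bar Y_n)),\qquad A\,\Exp\tau=A+\sum_{t=1}^{n-1}\Exp\zeta(H_t(\bar Y_t)).
\]
The first two derivatives of $\zeta(H_n)$ are bounded by $C_B$, and Gaussian convolution preserves this bound. Moreover, $AP\ge a-2\gamma\ge(1-C\delta)\norm\theta^2$ on $\mathcal A$. This proves (i).

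Choose $\mathcal D$ to contain $\mathcal A$ and the set $\{a>\gamma/2\}$ for every $\x$, and let $\theta\notin\mathcal D$. For $t\le1/\gamma$, use $\Exp\zeta(H_t)\le\Exp(H_t)_+=a(\theta)+\Exp(H_t)_-$ to obtain
\[
\Exp\zeta(H_t(\bar Y_t))\le\frac\gamma2+\frac{1+C/t}{t}\,\Exp\big(s^2-\norm{\noise+\sqrt t\,\theta}^2\big)_+ .
\]
Translating a centered Gaussian vector cannot increase the probability of a centered ball \cite{anderson}. So the last expectation is at most $\kappa$. If $\norm\theta>1$, it is also at most $s^2\Pr(\norm\noise\ge\sqrt t-s)\le C/t$. Hence the terms with $t\le1/\gamma$ sum to at most $\kappa\log(1/\gamma)\mathbf 1\{\norm\theta\le1\}+C$.

Now let $t>1/\gamma$. We have $H_t\le(1+C/t)a$. Since $\sqrt a$ is $C$-Lipschitz, $a(\bar Y_t)\le\frac32a(\theta)+C\norm{\bar Y_t-\theta}^2$. Therefore
\[
\Exp\zeta(H_t(\bar Y_t))\le\Exp\big(C\norm\noise^2/t-\gamma/8\big)_+\le Ct^{-1}e^{-\gamma t/C}.
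\]
These terms sum to at most $C$, which proves (iii). Taking $t=n$ proves (ii).
\end{proof}

The sampler is given in Table \ref{tab:alg}. It selects the scale $j$ with probability
\begin{equation}\label{eq:pi}
\pi_j(\x)=\frac{c_*\,c_j}{B^{2j}\kappa(\x)},\qquad c_j=\Big(1+\delta-\frac jJ\Big)^{-1/2},
\end{equation}
where the constant $c_*>0$ is small enough that $\sum_j\pi_j\le1$ everywhere. The number $t_j$ in the table is the largest $n2^i$, $i\ge0$, with $t_jB^{2j}\le N/\log^2N$. The weights may be negative.

\begin{table}[!ht]
\centering
\caption{Noisy importance sampling with screening}\label{tab:alg}
{\small
\begin{tabular}{|p{0.94\textwidth}|}
\hline
\begin{enumerate}
\item {\bf Inputs:} a proposal $q(\x)$ and a number of trials $K$.
\item For $i=1,\dots,K$:
\begin{enumerate}
\item Draw $\x_i\sim q$. Select a scale $j<J$ with probability $\pi_j(\x_i)$. If none is selected, set $w_i=0$ and end the trial.
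\item Run the screening test on observations of scale $j$ at $\x_i$. If the point fails, set $w_i=0$ and end the trial.
\item From fresh observations of scale $j$, compute the estimator $\widehat g$ in \eqref{eq:point} with $t_*=t_j$ and $g=\psi/P$ (zero outside $\mathcal A$). Set
\[
w_i=\frac{B^{-j}\,\widehat g}{\pi_j(\x_i)\,q(\x_i)}.
\]
\end{enumerate}
\item {\bf Output:} $\frac1K\sum_iw_i\f(\x_i)$, projected onto the centered ball of radius $\int\norm\f$.
\end{enumerate}\\
\hline
\end{tabular}}
\end{table}

\begin{theorem}\label{thm:upper}
As $N\to\infty$,
\[
R_N^{\rm ad}\le\Big(\frac12+o(1)\Big)S_\kappa^2\,\frac{\log N}N,\qquad
R_N^{\rm na}\le(2+o(1))\,S_\lambda^2\,\frac{\log N\log\log N}N .
\]
\end{theorem}

\begin{proof}
The two parts of \eqref{eq:split} are integrated separately.

\medskip\noindent{\bf The remainder.} The first term of $g_0$ has second derivatives bounded by $C_B$. The second is $C$-Lipschitz and bounded by $C_B\log^2N/\sqrt N$. So \eqref{eq:mlmc} applies with $N'=\delta N$ and
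\[
v_t=C_B\big(t^{-2}+\min\{1/t,\log^4N/N\}\big),\qquad\Gamma\le C_B\log\log N,\qquad e_{t_*}^2\le C_B/N.
\]
It estimates $\int\f g_0(\m)$ from $3\delta N$ evaluations with MSE $o(\log N/N)$.

\medskip\noindent{\bf Bias of a trial.} For the sum over scales, use Table \ref{tab:alg} with $q=\norm\f\sqrt\kappa/S_\kappa$. By Lemma \ref{lem:test}(i), the function $\psi/P$ and its first two derivatives are bounded by $C_B$. Let $T_j=\widehat g\,\mathbf 1\{\text{pass}\}$ at scale $j$. By \eqref{eq:point} and Lemma \ref{lem:test}(i),
\begin{equation}\label{eq:T}
|\Exp T_j-\psi(\theta_j)|\le C_B/t_j,\qquad
\Exp T_j^2/A\le(1+\varepsilon_B)\varphi(\theta_j)+C_Bn^{-1/2}P(\theta_j).
\end{equation}
Hence the bias of $w_i\f(\x_i)$ has norm at most $C_B\sum_jB^{-j}/t_j\le C_BB^J\log^2N/N\le C_BN^{-1/2}$.

\medskip\noindent{\bf Variance and cost of a trial.} Define
\[
V(\x)=\sum_j\frac{\Exp T_j^2}{Ac_j},\qquad
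W(\x)=\frac{A}{2\kappa\log N}\sum_jc_j\big(\Exp_{\theta_j}\tau+4nP(\theta_j)\big).
\]
Let $\bar v=\Exp\norm{w_i\f(\x_i)}^2$, and let $\bar c$ be the mean number of evaluations in a trial. By \eqref{eq:pi},
\begin{equation}\label{eq:vc}
\bar v=\frac{AS_\kappa^2}{c_*}\int qV,\qquad\bar c\le\frac{2c_*\log N}{A}\int qW .
\end{equation}
Fix $\x$, and let $uJ$ be the number of indices $j<J$ with $\norm{\theta_j}\le1$. All indices with $\theta_j\in\mathcal D$ lie within $C_B$ of $uJ$. In particular, $\sum_jP(\theta_j)\le C_B$ by Lemma \ref{lem:test}(ii). Then \eqref{eq:T} and $\sum_j\varphi(\theta_j)\le1$ give
\[
V\le\sqrt{1+\delta-u}+\varepsilon_B .
\]
Next, $\sum_{j<uJ}c_j\le2J(\sqrt{1+\delta}-\sqrt{1+\delta-u})$, $J\le\log N/(2\log B)$ and $\log(1/\gamma)=(2+\varepsilon_B)\log B$. So Lemma \ref{lem:test}(iii) gives
\[
W\le\frac{\log(1/\gamma)}{2\log N}\sum_{j<uJ}c_j+\frac{CJ+C_Bn}{\log N}\le\sqrt{1+\delta}-\sqrt{1+\delta-u}+\varepsilon_B .
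\]
Thus $V+W\le1+\varepsilon_B$, whatever the value of $\m(\x)$. This is the reason for the choice of $c_j$. It follows that $\int qV\int qW\le\frac14+\varepsilon_B$, and hence
\begin{equation}\label{eq:product}
\bar v\,\bar c\le\big(\tfrac12+\varepsilon_B\big)S_\kappa^2\log N .
\end{equation}

\noindent{\bf The budget.} The mean cost $\bar c$ is unknown, so $K$ is chosen by a pilot run. Run trials until their total cost exceeds $\delta N$, and let $K_0$ be their number. Then run $K=\lceil(1-7\delta)K_0/\delta\rceil$ new trials. If these need more than $(1-5\delta)N$ evaluations, stop and output zero. A trial costs at most $c_{\max}=3N/\log^2N$, so the whole scheme makes at most $N$ evaluations.

By Chernoff's bound, a sum of independent variables in $[0,c_{\max}]$ with mean $\mu$ deviates from $\mu$ by more than $\eta\mu$ with probability at most $2e^{-\eta^2\mu/(3c_{\max})}$, for $0<\eta\le1$. Consequently, except with probability $O(e^{-\log^2N/C_B})$,
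\[
|K_0\bar c-\delta N|\le\delta^2N,\qquad(1-8\delta)N\le K\bar c\le(1-6\delta)N,
\]
and the new trials are completed. The output is bounded, so the exceptional event contributes $o(1/N)$ to the MSE. The projection does not increase the error, and the new trials are independent of $K$. So the MSE is at most $\bar v\bar c/((1-8\delta)N)+C_B/N$. Add the remainder and use \eqref{eq:product}. Letting $N\to\infty$ and then $B\to\infty$ proves the first claim.

\medskip\noindent{\bf The non-adaptive scheme.} Replace $\kappa$ by $\lambda$ in $q$ and in \eqref{eq:pi}. Take $c_j=A=1$ and $n=\lceil\sqrt{\log\log N}\,\rceil$, and replace the test by the following one. Put $z^2=2(1-\delta)^{-3}\lambda\log\log N$, draw $U$ uniformly from $[\gamma,1]$, and take $\tau=\lceil z^2/U\rceil$ observations. The point passes with probability
\[
\chi(\bar Y_\tau)\,\iota(\norm{\bar Y_\tau}^2/U),
\]
where $\iota$ is smooth and nondecreasing, with $\iota=0$ on $[0,1]$ and $\iota=1$ on $[1+\delta,\infty)$. The observations for step (c) are taken even if the point fails. Then no choice of evaluations, including the choice of $K$, depends on the results. The bound $c_{\max}$ still holds.

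Property (i) of Lemma \ref{lem:test} holds for this test. Its derivative bound follows by convolution as before. Since $\tau\ge z^2\to\infty$, we also have $P(\theta)\ge\norm\theta^2/(1+\delta)-\gamma-o(1)$ on $\mathcal A$. For (ii), let $\norm\theta\le\delta\sqrt\gamma$ or $\norm\theta\ge3$. Passing then requires $\norm{\bar Y_\tau-\theta}\ge(1-\delta)\sqrt U$. Since $\Exp e^{(1-\delta)\norm\noise^2/(2\lambda)}\le\delta^{-k/2}$,
\[
P(\theta)\le\Pr\big(\norm\noise\ge(1-\delta)z\big)\le\delta^{-k/2}/\log N .
\]
So \eqref{eq:T} holds, and $\bar v\le(1+\varepsilon_B)S_\lambda^2/c_*$. Finally, $\Exp\tau\le1+z^2\log(1/\gamma)/(1-\gamma)$, which gives $\bar c\le(2+\varepsilon_B)c_*\log N\log\log N$. The rest of the argument is unchanged.
\end{proof}

\section{Optimal Proposal Density for Amplitude Targets}

This section shows that the two samplers cannot be improved, by another proposal or by any other scheme in their class.

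\begin{theorem}\label{thm:lower}
As $N\to\infty$,
\[
R_N^{\rm ad}\ge\Big(\frac12-o(1)\Big)S_\kappa^2\,\frac{\log N}N,\qquad
R_N^{\rm na}\ge(2-o(1))\,S_\lambda^2\,\frac{\log N\log\log N}N .
\]
\end{theorem}

The proof occupies the next three subsections. It draws $\m$ at random and bounds the Fisher information gained per evaluation.

\subsection{Reduction to an information bound}

Fix $\alpha\in(0,1/4)$. Divide $\X$ into cubes $\X_i$ with centers $\x_i$, so small that $\Sigma_i=(1-\alpha)\Sigma(\x_i)\preceq\Sigma(\x)$ on $\X_i$. A scheme can add noise to its own evaluations, so it suffices to treat the case where the covariance equals $\Sigma_i$ on $\X_i$. By projection, $\widehat\E$ may be assumed bounded. In this section, $C$ may depend on $\alpha$ and on the cubes, but not on $N$. Put $L=\log(\sqrt N/\log N)\sim\frac12\log N$.

\medskip\noindent{\bf The prior.} Consider one cube and drop its index. Write a value of $\m$ as $r\mathbf n$ with $\norm{\mathbf n}=1$, and let $\theta=r\Sigma^{-1/2}\mathbf n$ be its whitened version. Let $\sigma$ be an even probability measure on the unit sphere. Let $F$ be a distribution function with $F=\alpha$ on $[0,e^{-L}]$ and $F=1$ on $[1,\infty)$. Both are specified later. Define
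\[
\mu=\alpha\delta_0+\int_{e^{-L}}^1\!\int\delta_{r\mathbf n}\,\sigma(d\mathbf n)F'(r)\,dr,\qquad
\nu=\int_{e^{-L}}^1\!\int(\delta_{r\mathbf n}-\delta_0)\,\sigma(d\mathbf n)\frac{dr}{r^2},
\]
where $\delta_y$ is a point mass. The signed measure $\nu$ has total mass zero, and $\int r\,d\nu=L$. Its density $h=d\nu/d\mu$ equals $1/(r^2F'(r))$ away from the origin, and $|h(0)|\le e^L/\alpha$. Both choices of $F$ will satisfy $h\le CL/r$, so that $\sup|h|\le CLe^L$.

Let $\eta_0=\alpha/\sup|h|$. Independently for each cube, draw $\eta_i$ from the density $\eta_0^{-1}\cos^2(\pi\eta/(2\eta_0))$ on $[-\eta_0,\eta_0]$. Its Fisher information is $\pi^2/\eta_0^2\le CN$. Divide each cube into cells of volume at most $1/N$. Given $\eta=(\eta_i)$, let $\m$ be constant on each cell, with independent values whose law in the cube $\X_i$ is $\mu+\eta_i\nu$. The conditional mean $\E(\eta)=\Exp[\E\mid\eta]$ satisfies
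\begin{equation}\label{eq:functional}
\Exp\norm{\E-\E(\eta)}^2\le C/N,\qquad\frac{\partial\E(\eta)}{\partial\eta_i}=L\int_{\X_i}\f .
\end{equation}

\noindent{\bf The scores.} Suppose that a cell has received $t$ evaluations, and that their whitened sum is $w$. Put
\[
\ell(\theta)=e^{\theta\cdot w-t\norm\theta^2/2},\qquad M(t,w)=\int\ell\,d\mu,\qquad D(t,w)=\int\ell\,d\nu,\qquad M_\eta=M+\eta_iD .
\]
Then $M\ge\alpha$ and $M_\eta\ge(1-\alpha)M$. Given $\eta$, the record of a scheme has density $\prod_{\rm cells}M_\eta$ with respect to its law under $\m\equiv0$. The next whitened evaluation $y$ in a cell has conditional density
\begin{equation}\label{eq:predictive}
M_\eta(t+1,w+y)/M_\eta(t,w)
\end{equation}
with respect to $\mathcal N(0,I)$. So the score $D/M_\eta$ of each cell is a bounded martingale that starts at zero. The scores of different cells are orthogonal, because an evaluation changes only one of them.

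Let $N_i$ be the number of evaluations in $\X_i$. Suppose that, for every $\eta$, the final scores satisfy
\begin{equation}\label{eq:info}
\Exp_\eta\sum_{\text{cells in }\X_i}(D/M_\eta)^2\le I_i\,\Exp_\eta N_i .
\end{equation}
The van Trees argument \cite{gill} now applies as follows. Let $\Xi_i$ be the derivative in $\eta_i$ of the joint log-density of $\eta$ and the record. The $\Xi_i$ are orthogonal, and $\Exp\Xi_i^2\le I_i\Exp N_i+CN$. Integration by parts gives $\Exp[(\widehat\E-\E(\eta))\Xi_i]=L\int_{\X_i}\f$. By Bessel's inequality,
\begin{equation}\label{eq:vantrees}
\Exp\norm{\widehat\E-\E(\eta)}^2\ge\sum_i\frac{L^2\norm{\int_{\X_i}\f}^2}{I_i\,\Exp N_i+CN}
\ge\frac{1-o(1)}N\Big(\sum_i\frac{L}{\sqrt{I_i}}\,\Big\lVert\int_{\X_i}\f\Big\rVert\Big)^2 .
\end{equation}
The last step uses the Cauchy--Schwarz inequality and $\sum_iN_i\le N$, and it is valid when every $I_i\to\infty$. By \eqref{eq:functional}, replacing $\E(\eta)$ with $\E$ changes the root MSE by $O(N^{-1/2})$.

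The next two subsections prove \eqref{eq:info}, for large $N$, with
\begin{equation}\label{eq:goal}
I=(1+O(\alpha))\frac L\kappa\quad\text{(adaptive)},\qquad
I=(1+O(\alpha))\frac{L}{4\lambda\log L}\quad\text{(non-adaptive)}.
\end{equation}
The worst-case MSE is at least the average MSE under the prior. So Theorem \ref{thm:lower} follows from \eqref{eq:vantrees} by letting $N\to\infty$, then refining the cubes, and then letting $\alpha\to0$.

\medskip\noindent{\bf Small amplitudes.} Both cases use the following estimate. Let $t\ge1$ and $z=w/\sqrt t$. For a fixed $b\ge1$, let $D_1$ be the integral of $\ell$ against $\nu$ over $\{r\le b/\sqrt t\}$, including the origin. Since $\sigma$ is even, $\ell$ may be replaced by $\cosh(\theta\cdot w)e^{-t\norm\theta^2/2}$. On this set, the latter differs from $1$ by at most $Ctr^2e^{C\norm z}$. Hence, with $C$ depending on $b$,
\begin{equation}\label{eq:small}
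|D_1|\le\int_0^{b/\sqrt t}Cte^{C\norm z}\,dr+\int_{b/\sqrt t}^\infty\frac{dr}{r^2}\le C\sqrt t\,e^{C\norm z}.
\end{equation}

\subsection{Optimal proposal for adaptive schemes}

The information in a cell will be bounded by a potential whose mean grows at a known rate under every sampling rule. The next lemma supplies the potential and the law of the directions. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:potential}
For every positive definite $\Sigma$, there are an even probability measure $\sigma$ on the unit sphere and a continuous function $\Phi\ge0$ on $\R^k$ with the following properties. Put $U(t,w)=t\,\Phi(w/\sqrt t)$ and $U(0,0)=0$, and let $\xi\sim\mathcal N(0,I)$.
\begin{itemize}
\item[(a)] $\Exp U(t+1,w+\xi)\le U(t,w)+\frac1{2\kappa}$ for $t>0$, and also for $(t,w)=(0,0)$.
\item[(b)] $\Phi(z)e^{-c\norm z}\to\infty$ as $\norm z\to\infty$, for every $c$.
\item[(c)] For every $\alpha>0$ there is $b\ge1$ such that, with $\theta=r\Sigma^{-1/2}\mathbf n$,
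\[
\int_b^\infty\!\!\int e^{\theta\cdot z-\norm\theta^2/2}\,\sigma(d\mathbf n)\frac{dr}{r^3}\le(1+\alpha)\Phi(z)+\alpha^2\qquad\text{for all }z .
\]
\end{itemize}
\end{lemma}

Take $\sigma$ and $b$ from the lemma, and let $F(r)^2=1+(1-\alpha^2)(\log r)/L$ on $[e^{-L},1]$. Away from the origin,
\[
h=\frac{2LF(r)}{(1-\alpha^2)\,r},\qquad h^2\,d\mu=\frac{2LF(r)}{1-\alpha^2}\,\sigma(d\mathbf n)\frac{dr}{r^3}.
\]
For $t\ge1$, put $F_t=F(L/\sqrt t)$, and set $F_0=1$. Split the range of $r$ at $b/\sqrt t$ and $L/\sqrt t$. The first part contributes at least $\alpha$ to $M$, so the Cauchy--Schwarz inequality gives
\[
\frac{D^2}M\le\frac{D_1^2}\alpha+\int_{b<r\sqrt t\le L}\ell h^2\,d\mu+\int_{r\sqrt t>L}\ell h^2\,d\mu .
\]
The first term is at most $Ct(1+\Phi(z))$, by \eqref{eq:small} and (b). The third is at most $CtM$, because $h\le C\sqrt t$ there. By (c), after the substitution $r\mapsto r/\sqrt t$, the second is at most
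\[
\frac{2LF_t}{1-\alpha^2}\big((1+\alpha)U(t,w)+\alpha^2t\big).
\]
Recall that $M\ge\alpha$ and $\alpha\le F_t\le1$. For large $L$, these bounds give
\begin{equation}\label{eq:majorant}
\frac{D^2}M\le\mathcal U(t,w):=(2+4\alpha)LF_t\,U(t,w)+4\alpha L\,tM(t,w).
\end{equation}
For $t=0$, both sides vanish.

To bound the growth of $\mathcal U$, note that $\mu$ is even, so
\[
M(t,w)\ge\int e^{-t\norm\theta^2/2}d\mu\ge e^{-C/L^2}F\Big(\frac1{L\sqrt{t+1}}\Big)\ge(1-o(1))F_{t+1},
\]
uniformly in $t\ge0$ and $w$. The last step holds because $F\ge\alpha$ and $F^2$ is $(1/L)$-Lipschitz in $\log r$. We also have $F_{t+1}\le F_t$ and $\Exp M(t+1,w+\xi)=M(t,w)$. Therefore (a) gives
\[
\Exp\,\mathcal U(t+1,w+\xi)-\mathcal U(t,w)\le(1+2\alpha)\frac L\kappa F_{t+1}+4\alpha LM\le(1+O(\alpha))\frac L\kappa\,M(t,w).
\]
By \eqref{eq:predictive}, each evaluation in the cube increases the conditional mean of $\sum_{\rm cells}\mathcal U/M_\eta$ by at most $(1+O(\alpha))L/\kappa$, whichever cell is chosen. This sum starts at zero. By \eqref{eq:majorant}, it is always at least $(1-\alpha)\sum_{\rm cells}(D/M_\eta)^2$. This proves the adaptive half of \eqref{eq:goal}.

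The proof also identifies the best allocation. Let $q$ be a positive continuous function, and suppose that a scheme makes on average at most $N\int_{\X'}q$ evaluations in every cube $\X'$, for every $\m$. By the first inequality in \eqref{eq:vantrees}, its worst-case MSE is at least
\begin{equation}\label{eq:anyq}
(1-o(1))\,\frac{\log N}{2N}\int\frac{\norm\f^2\kappa}{q}\,d\x .
\end{equation}
Among probability densities, the integral is minimized only by the proposal used in Theorem \ref{thm:upper},
\begin{equation}\label{eq:qopt}
q^{\rm ad}_{\rm opt}(\x)\propto\norm{\f(\x)}\sqrt{\Exp\big|\norm\noise^2-s(\x)^2\big|}.
\end{equation}

\subsection{Optimal proposal for non-adaptive schemes}

Let $\sigma$ be uniform on $\{\mathbf n,-\mathbf n\}$, where $\mathbf n$ is a leading unit eigenvector of $\Sigma$, and let $F(r)=1+(1-\alpha)(\log r)/L$ on $[e^{-L},1]$. Then $\norm\theta^2=r^2/\lambda$ and $h=L/((1-\alpha)r)$. Condition on the design. A cell with $t\ge1$ evaluations has
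\[
\Exp_\eta(D/M_\eta)^2=\Exp_0[D^2/M_\eta]\le(1-\alpha)^{-1}\Exp_0[D^2/M],
\]
where $\Exp_0$ refers to $w\sim\mathcal N(0,tI)$. Put $y^2=2(1-\alpha)\log L$. Write $D=D_1+D_2+D_3$ by splitting the range of $r$ at $1/\sqrt t$ and $y\sqrt{\lambda/t}$.

By \eqref{eq:small}, $\Exp_0[D_1^2/M]\le Ct$. On the middle range, $\nu$ is positive with mass at most $\sqrt t$, and $h\le CL\sqrt t$. Hence
\[
D_2/M\le\min\{CL\sqrt t,\,D_2/\alpha\}\le C(L\sqrt t)^{1-\alpha}D_2^{\alpha}.
\]
On the same range, $\Exp_0\ell^{1+\alpha}\le e^{\alpha(1+\alpha)y^2/2}=L^{\alpha-\alpha^3}$. By Jensen's inequality,
\[
\Exp_0[D_2^2/M]\le C(L\sqrt t)^{1-\alpha}\,t^{(1+\alpha)/2}L^{\alpha-\alpha^3}=CtL^{1-\alpha^3}.
\]
On the last range, the Cauchy--Schwarz inequality and $\Exp_0\ell=1$ give
\[
\Exp_0[D_3^2/M]\le\frac L{1-\alpha}\int_{y\sqrt{\lambda/t}}^\infty\frac{dr}{r^3}=\frac{tL}{4(1-\alpha)^2\lambda\log L}.
\]
The first two bounds are $o(tL/\log L)$, uniformly in $t$. Minkowski's inequality and a sum over cells give the non-adaptive half of \eqref{eq:goal}. This completes the proof of Theorem \ref{thm:lower}.\qed

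\medskip
The argument for \eqref{eq:anyq} now gives $q^{\rm na}_{\rm opt}(\x)\propto\norm{\f(\x)}\sqrt{\lambda(\x)}$. Some special cases follow.

\medskip\noindent{\bf Example 1.} For $k=1$, we have $\kappa=2s^2/\sqrt{2\pi e}$ and $\lambda=s^2$. Both optimal proposals are proportional to $\norm\f s$, and
\[
R_N^{\rm ad}\sim\frac1{\sqrt{2\pi e}}\Big(\int\norm\f s\Big)^2\frac{\log N}N,\qquad
\frac{R_N^{\rm na}}{R_N^{\rm ad}}\sim2\sqrt{2\pi e}\,\log\log N .
\]

\noindent{\bf Example 2.} Consider the model $\widetilde m=G(p)+\epsilon$ of \cite{source}, with Gaussian noise and $m=G(p)\in[-1,1]$. Let $G^{-1}(y)=\beta_0+\beta_1y+\beta_2|y|$ with $\beta_0\ge2\beta_1$ and $\beta_1>|\beta_2|>0$. The integral $\int\f m$ can be estimated non-adaptively with MSE $O(1/N)$ from any fixed fraction of the budget. So the two minimax risks for $\int\f p$ are asymptotic to $\beta_2^2$ times those of Example 1. A known invertible link therefore need not preserve the speed $1/N$.

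\medskip\noindent{\bf Example 3.} For a general covariance, $X=\norm\noise^2-s^2$ has $\Exp X^2=2\norm\Sigma_F^2$ and $\Exp X^4\le60\norm\Sigma_F^4$, where $\norm\cdot_F$ is the Frobenius norm. By H\"older's inequality,
\[
\norm\Sigma_F/\sqrt{30}\le\kappa\le\norm\Sigma_F/\sqrt2 .
\]

\subsection{Connection with other types of optimality}

Applied to the measured amplitude $\norm{\widetilde\m}$ with $\f=1$, the rule of \cite{source} gives the proposal $q\propto\sqrt{p^2+\operatorname{tr}\Sigma}$. It minimizes the variance of an estimator of $\int\Exp\norm{\widetilde\m}$, and it depends on the noise through the trace of $\Sigma$. For $\int p$, the best non-adaptive proposal depends on the operator norm of $\Sigma$. The best adaptive proposal depends on $\kappa$, which is comparable to the Frobenius norm. These two proposals are minimax, so they do not involve the unknown target.

Another approach tunes the number of auxiliary samples at each point in advance \cite{tran}. In the present model, any such choice is non-adaptive, even if it depends on $\x$ and is randomized. By Theorems \ref{thm:upper} and \ref{thm:lower}, it loses a factor of order at least $\log\log N$.

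\section{Numerical illustration}

The values in this section come from the formulas above, not from simulation. In both cases $\f=1$.

\medskip\noindent{\bf White noise.} Let $\Sigma=I_k$. Formula \eqref{eq:flux} below gives $\kappa=2(k/(2e))^{k/2}/\Gamma(k/2)$, where $\Gamma$ is the gamma function. The limiting constants are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$k$&1&2&3&4&8\\\hline
$\lim NR_N^{\rm ad}/\log N$&0.242&0.368&0.463&0.541&0.781\\
$\lim NR_N^{\rm na}/(\log N\log\log N)$&2&2&2&2&2
\end{tabular}
\end{center}
In particular, $R_N^{\rm ad}\sim\log N/(eN)$ for the envelope of a complex signal.

\medskip\noindent{\bf Constant noise power.} Let $s\equiv1$. On a region of volume $k^{-1/4}$, let one channel carry at least half of the noise power. Elsewhere, apart from a thin transition layer, let $\Sigma=I_k/k$. By Example 3, both $\int\kappa$ and $\int\sqrt\kappa$ have order $k^{-1/4}$. The normalized density proportional to $\sqrt{p^2+s^2}$ is at most $\sqrt2$ for every target. Apply \eqref{eq:anyq} with $q\equiv\sqrt2$. Any scheme that distributes its evaluations by that density has an asymptotic risk larger than the optimum by a factor of order at least $k^{1/4}$.

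\section{Conclusions}

For amplitude targets, the bias of noisy IS can be removed, but the speed $1/N$ cannot be kept. The smallest possible errors are \eqref{eq:main} and \eqref{eq:main2}, including the constants, and IS with a screening step attains both. The optimal adaptive proposal follows the fluctuation of the noise energy rather than its mean. These results are worst-case and asymptotic, and the lower-order terms in the proofs decay slowly, so no gain is claimed at moderate budgets. Non-Gaussian noise, unknown covariance and the exact constant for self-normalized estimators are not treated here.

\appendix
\section{The ellipsoidal potential}\label{app}

This appendix proves Lemma \ref{lem:potential}. The construction integrates over confocal ellipsoids. That idea comes from Dirichlet's formula for the Newtonian potential of an ellipsoid and from the self-similar diffusion solutions of Ham \cite{ham}.

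Choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and put $a_l=s^2/\lambda_l\ge1$. For $v\ge0$, define
\[
Q_v(z)=\sum_l\frac{z_l^2}{a_l+v}-1,\qquad
\beta(v)=e^{v/2}\prod_l\Big(1+\frac v{a_l}\Big)^{-1/2},\qquad
\Phi(z)=\frac1{4\kappa}\int_0^\infty Q_v(z)_+\,\beta(v)\,dv .
\]
The function $\Phi$ vanishes exactly on the ellipsoid $\{Q_0\le0\}=\{z^\top\Sigma z\le s^2\}$. In the original coordinates this is the set $t\norm{\bar Y_t}^2\le s^2$, the limiting stopping region of the screening test.

\medskip\noindent{\bf Proof of (a).} Outside the ellipsoid, let $u=u(z)>0$ solve $Q_u(z)=0$, and set $u=0$ inside. The function $u$ is locally Lipschitz, and $4\kappa\nabla\Phi=\int_0^u\nabla Q_v\,\beta(v)\,dv$. So $\nabla\Phi$ is locally Lipschitz. Let $\mathcal L=\nabla^2-z\cdot\nabla+2$, where $\nabla^2$ is the Laplacian. Direct computation gives
\[
\mathcal LQ_v=2\sum_l\frac1{a_l+v}-2=-4\,\frac{\beta'(v)}{\beta(v)},\qquad\norm{\nabla Q_v}^2=-4\,\partial_vQ_v .
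\]
Outside the ellipsoid, implicit differentiation and the second identity give $\nabla Q_v|_{v=u}\cdot\nabla u=4$. Hence
\[
4\kappa\,\mathcal L\Phi=4\beta(u)+\int_0^u(\mathcal LQ_v)\,\beta(v)\,dv=4\beta(0)=4 .
\]
Inside the ellipsoid, $\mathcal L\Phi=0$. Thus, for $t>0$,
\[
\partial_tU+\tfrac12\nabla_w^2U=\tfrac12(\mathcal L\Phi)(w/\sqrt t)\le\frac1{2\kappa},
\]
almost everywhere and in the sense of distributions. A mollification of $U$ is smooth and nonnegative, and it satisfies the same inequality. Apply It\^o's formula to it along a Brownian motion, and remove the localization and the mollification by Fatou's lemma. This gives (a) for $t>0$. Since $U(t,0)=0$, the case $(0,0)$ follows by letting $t\downarrow0$ and using Fatou's lemma again.

\medskip\noindent{\bf The measure $\sigma$.} Let $\phi$ be the density of $\noise/s\sim\mathcal N(0,\Sigma/s^2)$. Then $\operatorname{div}(\phi(y)\Sigma y)=s^2(1-\norm y^2)\phi(y)$. The divergence theorem on the unit ball gives
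\begin{equation}\label{eq:flux}
\int_{\norm y=1}y^\top\Sigma y\;\phi(y)\,dS(y)=\Exp(s^2-\norm\noise^2)_+=\kappa ,
\end{equation}
where $dS$ is surface measure (counting measure if $k=1$). Define
\[
\omega(\theta)=\kappa^{-1}\,\phi(\theta/\norm\theta)\,\norm\theta^{-k-2}.
\]
By homogeneity, the substitution $\theta=r\Sigma^{-1/2}\mathbf n$ turns $\omega(\theta)\,d\theta$ into $r^{-3}dr\,\sigma(d\mathbf n)$, for an even finite measure $\sigma$. Its mass is the integral of $r^2\omega=\theta^\top\Sigma\theta\,\omega(\theta)$ over $\{1\le r\le e\}$. This integrand is homogeneous of degree $-k$. Integrating along rays shows that the mass equals its integral over $\{\norm\theta=1\}$, which is $1$ by \eqref{eq:flux}.

\medskip\noindent{\bf Proof of (b).} Let $z=Ry$ with $\norm y=1$, and let $R\to\infty$. All limits below are uniform in $y$. The equation $Q_u(z)=0$ reads
\[
\sum_ly_l^2\,\frac{R^2-a_l-u}{a_l+u}=0 .
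\]
It shows first that $R^2-u$ is bounded, and then that $u=R^2-\sum_la_ly_l^2+o(1)$. Therefore
\[
\beta(u)\sim(2\pi)^{k/2}e^{R^2/2}\phi(y)R^{-k}.
\]
For $0\le v\le u$,
\[
Q_{u-v}(z)=v\sum_l\frac{z_l^2}{(a_l+u)(a_l+u-v)},\qquad\frac{a_l+u}{a_l+u-v}\le1+v .
\]
So $R^2Q_{u-v}(z)\beta(u-v)/\beta(u)$ converges to $ve^{-v/2}$, and it is dominated by $Cv(1+v)^{k/2+1}e^{-v/2}$. Since $\int_0^\infty ve^{-v/2}dv=4$,
\begin{equation}\label{eq:asym}
\Phi(z)\sim\frac{\beta(u)}{\kappa R^2}\sim(2\pi)^{k/2}e^{\norm z^2/2}\,\omega(z).
\end{equation}
This proves (b).

\medskip\noindent{\bf Proof of (c).} The integral in (c) equals
\[
\Psi_b(z)=(2\pi)^{k/2}e^{\norm z^2/2}\,\Exp\big[\omega(z+\xi)\,\mathbf 1\{\norm{\Sigma^{1/2}(z+\xi)}>b\}\big].
\]
Take $b=1$ and let $\norm z\to\infty$. On the event $\norm\xi\le\norm z^{1/2}$, the indicator equals $1$ and $\omega(z+\xi)/\omega(z)\to1$ uniformly. The complementary event has exponentially small probability in $\norm z$, and the integrand is bounded. By \eqref{eq:asym}, $\Psi_1(z)\sim\Phi(z)$. Hence there is a compact set outside which $\Psi_b\le\Psi_1\le(1+\alpha)\Phi$ for all $b\ge1$. On that compact set, $\Psi_b\to0$ uniformly as $b\to\infty$. Taking $b$ large proves (c).\qed

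\end{document}
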